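\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\WW}{\mathcal W_1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Mean-Field Sparse Optimal Control\\ with H\"older Interactions between the Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fornasier, Piccoli and Rossi proved that the sparse optimal control problems for $m$ leaders and $N$ followers $\Gamma$-converge, as $N\to\infty$, to a problem constrained by an ODE and a Vlasov equation, provided that all interactions are locally Lipschitz. We extend their theorem to interactions between followers which contain a term that is affine in the velocity and only $\beta$-H\"older in the position, hence possibly nowhere differentiable. The interactions involving leaders remain Lipschitz, and the limiting initial distribution is assumed to have a bounded, compactly supported density. It suffices that $\beta>1/2$ if the kernel is isotropic or the dimension is $d\le2$, and that $\beta>d/(d+2)$ otherwise. We use no noise and no independence or separation of the particles. The error in the state is linear in the initial Wasserstein distance, uniformly over all controls and all solutions of the particle system. For every $\beta<1/2$ and every $d$ we construct a $\beta$-H\"older kernel, depending on one coordinate, for which $\Gamma$-convergence fails. The exponent $1/2$ is therefore sharp for $d\le 2$.
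\end{abstract}

\noindent{\bf Keywords:} Sparse optimal control, mean-field limit, $\Gamma$-limit, H\"older kernels, velocity averaging, weak-strong stability.

\tableofcontents

\section{Introduction}

In second order models of collective motion, each agent accelerates according to the average of a kernel evaluated at its position and velocity relative to the others. Standard kernels are $a(|x|)v$, for alignment \cite{CS}, and $f(|x|)x$, for attraction and repulsion. Fornasier, Piccoli and Rossi \cite{FPR} proposed to steer a large population of this kind by acting on a fixed number $m$ of leaders. We consider their model with an additional kernel $K$ acting between the $N$ followers:
\begin{equation}\label{fin}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu_N+\mu_m)(y_k,w_k)+u_k,& k=1,\dots,m,\\
\dot x_i=v_i,\quad \dot v_i=H\star(\mu_N+\mu_m)(x_i,v_i)+K\star\mu_N(x_i,v_i),& i=1,\dots,N.
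\end{cases}
\end{equation}
Here $\mu_N=\frac1N\sum_i\delta_{(x_i,v_i)}$ and $\mu_m=\frac1m\sum_k\delta_{(y_k,w_k)}$ are measures on $\R^{2d}$. The control $u$ is chosen to minimize
\begin{equation}\label{cost}
\int_0^T\Big\{L(y(t),w(t),\mu_N(t))+\frac1m\sum_{k=1}^m|u_k(t)|\Big\}\,dt,
\end{equation}
whose last term promotes sparsity. The formal limit of \eqref{fin} as $N\to\infty$ is
\begin{equation}\label{inf}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu+\mu_m)(y_k,w_k)+u_k,\qquad k=1,\dots,m,\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot(b\mu)=0,\qquad b=H\star(\mu+\mu_m)+K\star\mu .
\end{cases}
\end{equation}
The main result of \cite{FPR}, Theorem 5.3, concerns $K=0$ and a locally Lipschitz $H$. It states that the costs \eqref{cost} $\Gamma$-converge to the corresponding cost for \eqref{inf}, along every equi-compactly supported sequence of initial data converging in the Wasserstein distance $\WW$. The underlying stability estimate is that of Dobrushin \cite{Dob}. Later work on the deterministic problem has obtained optimality conditions and treated more general costs, again for Lipschitz or smoother fields \cite{BFRS,BPTT,SDL}. Noise is added in \cite{ACS}, and a control problem with Coulomb interaction and diffusion is studied in \cite{CWW}.

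Without control, two kinds of mean-field limits for non-Lipschitz kernels are known. The results of the first kind are deterministic and rely on the kernel being regular outside a small set. Hauray and Jabin \cite{HJ} treat forces with $|K|+|x||\nabla K|\le C|x|^{-\alpha}$, $\alpha<1$, for sufficiently separated particles. Carrillo, Choi, Hauray and Salem \cite{CCHS} prove a weak-strong estimate in $\WW$, around bounded densities, for kernels that jump across the boundary of a sensitivity region. Their estimate is the closest precedent of ours. The results of the second kind are statistical. They cover bounded forces \cite{JW}, square integrable forces \cite{BDJ}, the Coulomb force in two and three dimensions \cite{DJ,Coul}, and H\"older forces in the presence of noise \cite{Hol}. They hold with high probability, for chaotic initial data and prescribed dynamics. An optimal control, however, is chosen after the initial configuration is known, and the theorem of \cite{FPR} concerns every approximating sequence. Neither kind of result gives such a statement for a kernel that is rough everywhere.

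This paper does so. Let $K(x,v)=K_0(x)+K_1(x)v$ with $K_0,K_1$ locally $\beta$-H\"older, let $K$ grow at most linearly, and let the limiting initial datum $\mu^0$ have a bounded, compactly supported density. Assume that
\[
\beta>\frac12\ \text{ if $K$ is isotropic or $d\le2$},\qquad \beta>\frac d{d+2}\ \text{ otherwise}.
\]
We show in Theorem \ref{thm:mf} that \eqref{inf} has a unique measure solution. We also show that, for every control, every solution of \eqref{fin} satisfies
\[
\sup_{t\le T}\WW(\mu_N(t),\mu(t))\le C\,\WW(\mu_N^0,\mu^0),
\]
with $C$ independent of $N$ and of the control. Thus Dobrushin's estimate survives, although \eqref{fin} may have many solutions. Theorem \ref{thm:gamma} deduces the $\Gamma$-convergence of the costs, with an error bound. It contains the theorem of \cite{FPR} as the case $K=0$, in which no density is needed. The two standard kernels are now allowed, in every dimension, with profiles $a$ and $f$ that are bounded Weierstrass functions of exponent $\beta>1/2$.

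In the opposite direction, Theorem \ref{thm:counter} shows that $\Gamma$-convergence can fail for each $\beta<1/2$, in every dimension. We leave open the endpoint $\beta=1/2$, and the range $1/2<\beta\le d/(d+2)$ for unstructured kernels when $d\ge3$. The kernel in our counterexample is not odd, and for $d\ge2$ it is not isotropic.

The proof uses the inertia of the agents. Two followers with different velocities sweep through the oscillations of $K$, so the force is more regular after integration in time. This is the effect behind averaging lemmas \cite{GLPS,BJ}. It was used by Champagnat and Jabin \cite{CJ} for Newton's equation in a given field of class $H^{3/4}$, and by Jeong and Tae \cite{JT} for rough solutions of the Vlasov--Poisson system. Our averaging estimate adapts the multiplier method of Jabin, Lin and Tadmor \cite{JLT}, see also \cite{AL}, to a Lipschitz force. The obstacle is that an empirical measure satisfies no averaging estimate of this type. The new step, Lemma \ref{lem:key}, regards the displacement between the particles and the limit trajectories as an amplitude carried by the limit flow, and applies the averaging estimate separately on suitable cubes in frequency space.

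Section 2 contains the assumptions and the bounds for \eqref{fin}. In Section 3 we prove the stability and well-posedness of \eqref{inf}. Section 4 treats the finite-dimensional control problem and Section 5 its $\Gamma$-limit. The counterexample occupies Section 6. Two elementary lemmas are proved in the Appendix.

\section{The finite-dimensional dynamics}

Fix $T,R>0$ and a nonempty compact convex set $\U\subset\R^{dm}$. The space of controls $L^1([0,T],\U)$ carries the weak topology, for which it is compact and metrizable. Convexity is what makes this space weakly closed, and it is implicit in \cite{FPR}. All initial states of leaders and followers lie in $B(0,R)\subset\R^{2d}$. Our assumptions on the kernels are the following.
\begin{itemize}
\item[(H)] $H:\R^{2d}\to\R^d$ is locally Lipschitz and $|H(z)|\le C(1+|z|)$.
\item[(K)] $K(x,v)=K_0(x)+K_1(x)v$, where $K_0:\R^d\to\R^d$ and $K_1:\R^d\to\R^{d\times d}$ are locally H\"older with exponent $\beta\in(\beta_*,1)$, and $|K_0(x)|\le C(1+|x|)$, $|K_1(x)|\le C$. Moreover one of the following holds:
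\begin{itemize}
\item[(K1)] $K(Ox,Ov)=OK(x,v)$ for all rotations $O$, and $\beta_*=1/2$;
\item[(K2)] $K_0,K_1$ depend only on $x_1,\dots,x_{d'}$, and $\beta_*=\max\{1/2,\ d'/(d'+2)\}$.
\end{itemize}
\end{itemize}
The choice $d'=d$ in (K2) imposes no structure on $K_0$ and $K_1$.

\begin{proposition}\label{prop:fin}
For every control and every initial datum, \eqref{fin} has a Carath\'eodory solution on $[0,T]$. In every solution, the states of all agents are bounded and Lipschitz in time, with constants independent of $N$ and $u$.
\end{proposition}

\begin{proof}
The right-hand side is continuous in the state and measurable in time, so local solutions exist. The largest modulus $r(t)$ of the state of an agent satisfies $r(t)\le R+C\int_0^t(1+r(s))\,ds$. Gronwall's inequality bounds $r$, and the equations then bound the time derivatives.
\end{proof}

\begin{remark}\label{rem:peano}
Solutions need not be unique. Take $H=0$, $K=|x|^{\beta-1}x$, and two followers starting at rest at the origin. They may stay there, or separate along $\pm c\,t^{2/(1-\beta)}e$ for any unit vector $e$ and a suitable $c>0$. So uniqueness for \eqref{inf} fails for $\mu^0=\delta_0$. It would also fail if $K$ acted between two leaders.
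\end{remark}

\section{The coupled ODE and PDE system}

The state space is $\X=\R^{2dm}\times\mathcal P_1(\R^{2d})$, with the distance
\[
d_\X\big((y,w,\mu),(\tilde y,\tilde w,\tilde\mu)\big)=\frac1m\sum_{k=1}^m\big(|y_k-\tilde y_k|+|w_k-\tilde w_k|\big)+\WW(\mu,\tilde\mu).
\]

\begin{definition}
A solution of \eqref{inf} is a continuous curve $(y,w,\mu):[0,T]\to\X$ such that the measures $\mu(t)$ are supported in a common ball, the ODE holds in the Carath\'eodory sense, and the PDE holds in the sense of distributions.
\end{definition}

Every solution of \eqref{fin} gives a solution $(y,w,\mu_N)$ of \eqref{inf}. We shall use the superposition principle \cite[Theorem 8.2.1]{AGS}: a narrowly continuous curve of probability measures solving a continuity equation with a bounded Borel field is the curve of time marginals of a probability measure concentrated on integral curves of that field. Thus, for any solution of \eqref{inf}, there is a random curve $Z_t=(X_t,V_t)$ such that
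\begin{equation}\label{super}
\dot X_t=V_t,\qquad \dot V_t=b(t,Z_t),\qquad Z_t\text{ has law }\mu(t).
\end{equation}

\begin{lemma}\label{lem:comp}
Consider continuous kernels $H,K$ with the growth bounds in (H) and (K).
\begin{itemize}
\item[(i)] In every solution, the leaders and the support of $\mu(t)$ stay in a closed ball $B=\overline{B(0,R_T)}$, where $R_T$ depends only on $R,T,\U$ and the growth constants.
\item[(ii)] Let $K^n\to K$ locally uniformly, with uniform growth constants, let $u^n\rightharpoonup u$, and let the initial data converge in $\X$. Then any sequence of corresponding solutions has a subsequence converging in $C([0,T],\X)$ to a solution for $K$ and $u$.
\item[(iii)] A solution exists for every control and every initial datum.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{super}, the Gronwall argument of Proposition \ref{prop:fin} gives (i), together with a uniform Lipschitz bound in time. In (ii) we can therefore apply the Arzel\`a--Ascoli theorem. Along the subsequence the force fields converge uniformly on $[0,T]\times B$, which allows passage to the limit in the integral form of the ODE and the weak form of the PDE. For (iii), approximate the datum by empirical measures and use Proposition \ref{prop:fin} and (ii).
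\end{proof}

We fix $R_T$ for twice the growth constants of our kernels, so that it also serves for their mollifications. Multiplying $K_0,K_1$ by a smooth cutoff equal to $1$ on $\{|x|\le2R_T\}$ does not change the set of solutions. We take the cutoff radial in case (K1), and a product of functions of $(x_1,\dots,x_{d'})$ and of the remaining variables in case (K2). In this section $K_0,K_1$ are the truncated kernels, and $g$ denotes any of their scalar entries.

Let $\zeta\in C_c^\infty(B(0,2))$ be radial on $\R^d$, with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1)$. The letter $\lambda$ runs over the powers of $2$. We decompose $g=\sum_{\lambda\ge1}g_\lambda$, where $\hat g_1=\zeta\hat g$ and
\[
\hat g_\lambda(\xi)=\big(\zeta(\xi/\lambda)-\zeta(2\xi/\lambda)\big)\hat g(\xi),\qquad \lambda\ge2 .
\]
The latter is supported in $S_\lambda=\{\lambda/2\le|\xi|\le2\lambda\}$. Let $\mathcal Q_\lambda$ be the set of cubes meeting $S_\lambda$ in a grid of side $\ell=\lambda^{\beta_*}$. Assumption (K) enters the estimates through the bounds
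\begin{equation}\label{spec}
\|g_\lambda\|_\infty+\|g_\lambda\|_2\le C\lambda^{-\beta},\qquad
\sum_{Q\in\mathcal Q_\lambda}\sup_Q|\hat g_\lambda|\le C\lambda^{\beta_*-\beta},
\end{equation}
which are proved in Lemma \ref{lem:spec}.

We call a solution \emph{regular}, with constants $M,\Lambda$, if each $\mu(t)$ has a density bounded by $M$ and
\[
\int_0^T\Lip(b(t,\cdot);B)\,dt\le\Lambda .
\]
In the next two lemmas $Z$ is a random curve \eqref{super} for a regular solution, and the other processes live on the same probability space. They are bounded and have uniformly Lipschitz paths, but they need not be functions of $Z$. A prime denotes an independent copy of the whole family. For such a process $c$ we put
\[
[c]_t=\E|c_0|+\int_0^t\E|\dot c_s|\,ds,\qquad\text{so that}\qquad\sup_{s\le t}\E|c_s|\le[c]_t .
\]

\begin{lemma}\label{lem:av}
For every complex process $c$, every $t\le T$ and every $\lambda\ge2$,
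\[
\int_0^t\int_{S_\lambda}\big|\E[c_se^{-i\xi\cdot X_s}]\big|^2\,d\xi\,ds\le C(1+\Lambda)\frac{\log\lambda}{\lambda}\,\|c\|_\infty[c]_t,
\]
where $C$ depends only on $d,T,R_T,M$.
\end{lemma}

\begin{proof}
We may assume that $c$ is real. The signed measure $\E[c_s\delta_{Z_s}]$ has a density $h_s$, supported in $B$, with $\|h_s\|_\infty\le M\|c\|_\infty$ and $\|h_s\|_1\le[c]_t$ for $s\le t$. Hence
\begin{equation}\label{hL2}
\|h_s\|_2^2\le M\|c\|_\infty[c]_t .
\end{equation}
Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$, and let $\kappa(x,v)$ be the real even Schwartz function with Fourier transform
\[
\hat\kappa(\xi,\eta)=\zeta\Big(\frac\xi{2\lambda}\Big)\zeta\Big(\frac\eta\lambda\Big)\frac{\xi\cdot\eta}{\lambda\langle\eta\rangle}.
\]
This symbol is bounded by $4$. We have $\xi\cdot\nabla_\eta(\xi\cdot\eta/\langle\eta\rangle)\ge|\xi|^2\langle\eta\rangle^{-3}$, and the term in which $\xi\cdot\nabla_\eta$ falls on the cutoff is bounded. Since also $\lambda\langle\eta\rangle^{-3}\le1$ for $|\eta|\ge\lambda$, we obtain, for all $\xi,\eta$,
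\begin{equation}\label{pos}
\xi\cdot\nabla_\eta\hat\kappa\ge\frac\lambda4\,\mathbf 1_{S_\lambda}(\xi)\langle\eta\rangle^{-3}-C .
\end{equation}

The function $\kappa$ is a sum of $d$ products $\kappa^1(x)\kappa^2(v)$. By scaling, $\|\kappa^1\|_1\le C$ and $\||x|\kappa^1\|_1\le C/\lambda$. Decomposing the symbol $\zeta(\eta/\lambda)\eta_j/\langle\eta\rangle$ dyadically gives
\[
\kappa^2(v)=\sum_{1\le\lambda'\le\lambda}\lambda'^d\Theta_{\lambda'}(\lambda'v),
\]
where the $\Theta_{\lambda'}$ form a bounded family of Schwartz functions. Thus $\|\nabla\kappa^2\|_1\le C\lambda$ and $\|\kappa^2\|_1+\||v|\nabla\kappa^2\|_1\le C\log\lambda$. With $z=(x,v)$, it follows that
\begin{equation}\label{kap}
\|\kappa\|_1+\||z|\nabla_v\kappa\|_1\le C\log\lambda .
\end{equation}

Now consider
\[
I(s)=\E[c_sc_s'\kappa(Z_s-Z_s')]=(2\pi)^{-2d}\iint\hat\kappa\,|\hat h_s|^2\,d\xi\,d\eta ,
\]
which satisfies $|I(s)|\le C\|h_s\|_2^2$. The Fourier transform of $v\cdot\nabla_x\kappa$ is $-\xi\cdot\nabla_\eta\hat\kappa$. So \eqref{super} gives, for almost every $s$,
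\begin{align*}
\dot I(s)={}&-(2\pi)^{-2d}\iint\xi\cdot\nabla_\eta\hat\kappa\,|\hat h_s|^2\,d\xi\,d\eta+2\,\E[\dot c_s(\kappa*h_s)(Z_s)]\\
&+\iint(b(s,z)-b(s,z'))\cdot\nabla_v\kappa(z-z')h_s(z)h_s(z')\,dz\,dz' .
\end{align*}
By \eqref{kap}, the last two terms are bounded in absolute value by
\[
C\log\lambda\,\big(\|c\|_\infty\E|\dot c_s|+\Lip(b(s,\cdot);B)\|h_s\|_2^2\big).
\]
Integrating in time and using \eqref{hL2} and \eqref{pos}, we find
\[
\lambda\int_0^t\int_{S_\lambda}\int_{\R^d}\langle\eta\rangle^{-3}|\hat h_s|^2\,d\eta\,d\xi\,ds\le C(1+\Lambda)\log\lambda\,\|c\|_\infty[c]_t .
\]
Finally, take $\vartheta\in C_c^\infty(\R^d)$ equal to $1$ on $\{|v|\le R_T\}$. Then
\[
\E[c_se^{-i\xi\cdot X_s}]=(2\pi)^{-d}\int\hat h_s(\xi,\eta)\hat\vartheta(-\eta)\,d\eta ,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Here is a first consequence. Let $\psi$ be a real process with $|\psi|,|\dot\psi|\le1$, and let $\nu_s=\E[\psi_s\delta_{X_s}]$. For $\lambda\ge2$ we have $\|\nabla g_\lambda*\nu_s\|_\infty\le C\lambda\|g_\lambda\|_2\|\hat\nu_s\|_{L^2(S_\lambda)}$, so Lemma \ref{lem:av} and \eqref{spec} give
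\begin{equation}\label{field}
\int_0^T\|\nabla g_\lambda*\nu_s\|_\infty\,ds\le C(1+\Lambda)^{1/2}\lambda^{1/2-\beta}(\log\lambda)^{1/2}.
\end{equation}

The next lemma replaces the Lipschitz continuity of the kernel. It assumes nothing on the law of the displaced position $X+\theta$, which may be atomic.

\begin{lemma}\label{lem:key}
Let $\theta$ be an $\R^d$-valued process, and let $\varphi,\psi$ be real processes with $|\varphi|,|\dot\varphi|,|\psi|,|\dot\psi|\le1$. Then, for all $t\le T$,
\[
\Big|\int_0^t\E\Big[\varphi_s\psi_s'\big(g(X_s+\theta_s-X_s'-\theta_s')-g(X_s-X_s')\big)\Big]ds\Big|\le C[\theta]_t,
\]
where $C$ depends only on $d,T,R_T,M,\Lambda$ and $K$.
\end{lemma}

\begin{proof}
The Lipschitz function $g_1$ contributes at most $C[\theta]_t$. The series $\sum g_\lambda$ converges uniformly and $\beta>\beta_*$. It therefore suffices to bound the contribution of $g_\lambda$, $\lambda\ge2$, by $C\lambda^{\beta_*-\beta}\log\lambda\,[\theta]_t$.

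For time-dependent signed measures on $\R^d$ put
\[
\mathcal B(\rho,\nu)=\int_0^t\iint g_\lambda(x-x')\,d\rho_s(x)\,d\nu_s(x')\,ds .
\]
Set $\rho_s=\E[\varphi_s\delta_{X_s}]$ and $\Delta\rho_s=\E[\varphi_s(\delta_{X_s+\theta_s}-\delta_{X_s})]$, and define $\nu$, $\Delta\nu$ in the same way with $\psi$. The contribution of $g_\lambda$ is
\[
\mathcal B(\Delta\rho,\nu)+\mathcal B(\rho,\Delta\nu)+\mathcal B(\Delta\rho,\Delta\nu).
\]

\emph{The linear terms.} By \eqref{field},
\[
|\mathcal B(\Delta\rho,\nu)|\le\sup_{s\le t}\E|\theta_s|\int_0^t\|\nabla g_\lambda*\nu_s\|_\infty\,ds\le C\lambda^{1/2-\beta}(\log\lambda)^{1/2}[\theta]_t .
\]
This is enough, as $\beta_*\ge1/2$. The term $\mathcal B(\rho,\Delta\nu)$ is treated in the same way, with $g(-\cdot)$ in place of $g$.

\emph{Large displacements.} Recall that $\ell=\lambda^{\beta_*}$. We split $\Delta\rho=\rho^\flat+\rho^\sharp$, where
\[
\rho^\flat_s=\E[\varphi_s\zeta(\ell\theta_s)(\delta_{X_s+\theta_s}-\delta_{X_s})],
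\]
and likewise $\Delta\nu=\nu^\flat+\nu^\sharp$. All these measures have total variation at most $2$. Those of $\rho_s^\sharp$ and $\nu_s^\sharp$ are at most $2\,\mathbb P(|\theta_s|\ge1/\ell)\le2\ell[\theta]_t$. Hence
\[
|\mathcal B(\rho^\sharp,\Delta\nu)|+|\mathcal B(\rho^\flat,\nu^\sharp)|\le C\|g_\lambda\|_\infty\,\ell\,[\theta]_t\le C\lambda^{\beta_*-\beta}[\theta]_t .
\]

\emph{Small displacements.} Fix $Q\in\mathcal Q_\lambda$ and a point $\xi_Q\in Q\cap S_\lambda$. For multi-indices $\gamma$ define functions on $\R^d$ by
\[
\Phi_0(x)=\zeta(\ell x)(e^{-i\xi_Q\cdot x}-1),\qquad \Phi_\gamma(x)=\zeta(\ell x)(\ell x)^\gamma e^{-i\xi_Q\cdot x}\quad(\gamma\ne0).
\]
They satisfy $\Phi_\gamma(0)=0$ and $|\Phi_\gamma|\le2^{|\gamma|+1}$. Since $\ell\le\lambda$, they also satisfy $\Lip(\Phi_\gamma)\le C4^{|\gamma|}\lambda$. The processes $c^\gamma=\varphi\,\Phi_\gamma(\theta)$ therefore obey
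\[
\|c^\gamma\|_\infty[c^\gamma]_t\le C8^{|\gamma|}\lambda\,[\theta]_t .
\]
Expanding $e^{-i(\xi-\xi_Q)\cdot\theta_s}$ in its Taylor series gives
\[
\widehat{\rho^\flat_s}(\xi)=\sum_\gamma\frac1{\gamma!}\Big(\frac{-i(\xi-\xi_Q)}\ell\Big)^\gamma\,\E[c_s^\gamma e^{-i\xi\cdot X_s}] .
\]
For $\xi\in Q$ the monomials have modulus at most $1$. We apply Lemma \ref{lem:av} to each $c^\gamma$; the factor $1/\lambda$ gained there cancels the factor $\lambda$ above. Since $\sum_\gamma8^{|\gamma|/2}/\gamma!<\infty$, we get
\[
\int_0^t\int_{Q\cap S_\lambda}|\widehat{\rho^\flat_s}|^2\,d\xi\,ds\le C\log\lambda\,[\theta]_t ,
\]
uniformly in $Q$. The same bound holds for $\nu^\flat$. Writing $\mathcal B$ in Fourier variables, and using Cauchy--Schwarz on each cube and then \eqref{spec}, we conclude that
\[
|\mathcal B(\rho^\flat,\nu^\flat)|\le C\log\lambda\,[\theta]_t\sum_{Q\in\mathcal Q_\lambda}\sup_Q|\hat g_\lambda|\le C\lambda^{\beta_*-\beta}\log\lambda\,[\theta]_t .\qedhere
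\]
\end{proof}

We can now compare a regular solution with an arbitrary one.

\begin{proposition}\label{prop:stab}
Assume (H) and (K). Let $s=(y,w,\mu)$ be a regular solution with constants $M,\Lambda$ and control $u$. Let $\tilde s=(\tilde y,\tilde w,\tilde\mu)$ be any solution, with control $\tilde u$. Then
\begin{equation}\label{stab}
\sup_{t\le T}d_\X(s(t),\tilde s(t))\le C\Big(d_\X(s(0),\tilde s(0))+\sup_{t\le T}\Big|\int_0^t(\tilde u-u)\Big|\Big),
\end{equation}
where $C$ depends only on $d,m,T,R,\U,H,K,M,\Lambda$.
\end{proposition}

\begin{proof}
Glue the random curves $Z,\tilde Z$ of the two solutions along an optimal plan between the initial measures, so that $\E|\tilde Z_0-Z_0|=\WW(\mu(0),\tilde\mu(0))$. Put $\theta=\tilde X-X$, so that $\dot\theta=\tilde V-V$, and
\[
D(t)=\E|\theta_t|+\E|\dot\theta_t|+\frac1m\sum_{k=1}^m\big(|\tilde y_k-y_k|+|\tilde w_k-w_k|\big)(t).
\]
Then $d_\X(s(t),\tilde s(t))\le D(t)$ and $D(0)\le2d_\X(s(0),\tilde s(0))$.

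Fix $t$, and let $e$ be the random vector $\dot\theta_t/|\dot\theta_t|$, with $e=0$ when $\dot\theta_t=0$. We have
\[
\E|\dot\theta_t|\le\E|\dot\theta_0|+\int_0^t\E\big[e\cdot(\tilde b(\tau,\tilde Z_\tau)-b(\tau,Z_\tau))\big]d\tau .
\]
The terms containing $H$ are bounded by $C\int_0^tD$. The terms containing $K$ are
\[
\int_0^t\E\big[e\cdot\big(K(\tilde Z_\tau-\tilde Z_\tau')-K(Z_\tau-Z_\tau')\big)\big]d\tau .
\]
Replacing $\tilde V-\tilde V'$ by $V-V'$ in the first kernel costs at most $2\|K_1\|_\infty\int_0^tD$. What remains is a finite sum of expressions as in Lemma \ref{lem:key}, with $\varphi$ of the form $e_i$ or $e_iV_j$, and $\psi$ of the form $1$ or $V_j$. These processes are bounded together with their time derivatives. The sum is thus at most $C[\theta]_t\le C(D(0)+\int_0^tD)$.

The equations for the leaders involve only $H$, and $\E|\theta_t|\le[\theta]_t$. Altogether,
\[
D(t)\le C\Big(D(0)+\Big|\int_0^t(\tilde u-u)\Big|+\int_0^tD\Big),
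\]
and Gronwall's inequality gives \eqref{stab}.
\end{proof}

It remains to produce a regular solution. The assumption on the initial datum is the following.
\begin{itemize}
\item[(D)] The probability measure $\mu^0$ is supported in $B(0,R)$ and, unless $K=0$, it has a bounded density.
\end{itemize}

\begin{theorem}\label{thm:mf}
Assume (H), (K) and (D). For every control $u$, system \eqref{inf} has exactly one solution $s$ with initial datum $(y^0,w^0,\mu^0)$. It satisfies \eqref{stab} for every other solution $\tilde s$ starting in $B(0,R)$, with a constant $C$ independent of $u$, $\tilde u$ and $\tilde s$. In particular, every solution of \eqref{fin} with control $u$ and initial datum $(y^0,w^0,\mu_N^0)$ satisfies
\begin{equation}\label{dob}
\sup_{t\le T}d_\X\big((y_N,w_N,\mu_N)(t),s(t)\big)\le C\,\WW(\mu_N^0,\mu^0).
\end{equation}
\end{theorem}

\begin{proof}
If $K=0$, a solution exists by Lemma \ref{lem:comp}, and the proof of Proposition \ref{prop:stab} makes no use of regularity. Otherwise it suffices to find a regular solution with $M,\Lambda$ independent of $u$.

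Mollify $K_0,K_1$ in $x$ at scale $\varepsilon<1$, and let $\mu^\varepsilon$, with field $b^\varepsilon$, be the measure component of a solution for the mollified kernel. The field $b^\varepsilon$ is Lipschitz on $B$, uniformly in time, so $\mu^\varepsilon(t)$ is the image of $\mu^0$ under its flow. On $B$ we have $|b^\varepsilon|+|\nabla_vb^\varepsilon|\le C$, uniformly in $\varepsilon$. By Liouville's formula, the densities are bounded by a constant $M$ independent of $\varepsilon$ and $u$.

Let $\Lambda_\varepsilon=\int_0^T\Lip(b^\varepsilon(t,\cdot);B)\,dt$, which is finite. Up to the terms containing $H$, the components of $b^\varepsilon$ are combinations of functions $g^\varepsilon*\nu_t$ and $v_j\,g^\varepsilon*\nu_t$. Here $\nu_t=\E[\psi_t\delta_{X_t}]$, with $\psi=1$ or $\psi=V_i$. Since $|\widehat{g^\varepsilon}|\le|\hat g|$, the bound \eqref{field} holds for $g^\varepsilon$. Summing it over $\lambda$, which is possible as $\beta>1/2$, we obtain
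\[
\Lambda_\varepsilon\le C+C(1+\Lambda_\varepsilon)^{1/2}.
\]
Hence $\Lambda_\varepsilon\le\Lambda$, independently of $\varepsilon$ and $u$.

By Lemma \ref{lem:comp}, a subsequence converges to a solution of \eqref{inf}, and the fields converge uniformly on $[0,T]\times B$. The bound $M$ passes to the limit, and so does the bound $\Lambda$, by Fatou's lemma. The limit is therefore regular, and Proposition \ref{prop:stab} gives all the assertions.
\end{proof}

\section{The finite-dimensional optimal control problem}

The assumption on the cost is that of \cite{FPR}.
\begin{itemize}
\item[(L)] $L:\X\to[0,\infty)$ is continuous.
\end{itemize}
Fix initial states $(y^0,w^0)$ for the leaders and an empirical measure $\mu_N^0$ for the followers. In view of Remark \ref{rem:peano}, we define $F_N(u)$ as the infimum of \eqref{cost} over all solutions of \eqref{fin} with this datum and control $u$. When the solution is unique, this is the usual cost.

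\begin{theorem}\label{thm:fin}
Under (H), (K) and (L), the functional \eqref{cost} attains its minimum over all pairs formed by a control and a corresponding solution of \eqref{fin}. In particular $F_N$ has a minimizer.
\end{theorem}

\begin{proof}
Take a minimizing sequence of pairs. Along a subsequence the controls converge weakly and, by Proposition \ref{prop:fin}, the trajectories converge uniformly. The limit solves \eqref{fin}, since the kernels are continuous and the control enters linearly. The integrals of $L$ converge, and the $L^1$ norm is weakly lower semicontinuous.
\end{proof}

\section{The $\Gamma$-limit to the infinite-dimensional problem}

Recall that $F_N$ is said to $\Gamma$-converge to $F$ if two conditions hold. First, $\liminf F_N(u_N)\ge F(u)$ whenever $u_N\rightharpoonup u$. Second, every $u$ is the weak limit of a sequence $u_N$ with $\limsup F_N(u_N)\le F(u)$. Under the assumptions of Theorem \ref{thm:mf} we can define
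\[
F(u)=\int_0^T\Big\{L(y(t),w(t),\mu(t))+\frac1m\sum_{k=1}^m|u_k(t)|\Big\}\,dt,
\]
where $(y,w,\mu)$ is the solution of \eqref{inf} with control $u$ and datum $(y^0,w^0,\mu^0)$. By Lemma \ref{lem:comp}, all the trajectories under consideration lie in one compact subset of $\X$. Let $\omega$ be a nondecreasing modulus of continuity of $L$ on this set.

\begin{theorem}\label{thm:gamma}
Assume (H), (K), (D) and (L). Let $\mu_N^0$ be any empirical measures supported in $B(0,R)$ with $\WW(\mu_N^0,\mu^0)\to0$. Then $F_N$ $\Gamma$-converges to $F$ on $L^1([0,T],\U)$. Moreover,
\begin{equation}\label{rate}
\sup_u|F_N(u)-F(u)|\le\varepsilon_N:=T\,\omega\big(C\,\WW(\mu_N^0,\mu^0)\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{dob}, the cost \eqref{cost} of any solution of \eqref{fin} with control $u$ differs from $F(u)$ by at most $\varepsilon_N$. This proves \eqref{rate}, and it shows that constant sequences satisfy the second condition.

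Now let $u_N\rightharpoonup u$. The primitives of $u_N-u$ are equi-Lipschitz and tend to zero pointwise, hence uniformly. By \eqref{stab}, the solutions of \eqref{inf} with controls $u_N$ converge uniformly to the solution with control $u$. Together with the lower semicontinuity of the norm, this gives $\liminf F(u_N)\ge F(u)$. The first condition follows from \eqref{rate}.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:gamma}, $F$ has a minimizer. If $u_N^*$ minimizes $F_N$, then
\[
|\min F_N-\min F|\le\varepsilon_N,\qquad F(u_N^*)\le\min F+2\varepsilon_N .
\]
The sequence $(u_N^*)$ has weak limit points, and each of them minimizes $F$. Along a weakly convergent subsequence, the particle trajectories converge in $C([0,T],\X)$ to the trajectory of the limit control.
\end{corollary}

\begin{proof}
We have just seen that $F$ is lower semicontinuous, and the space of controls is compact. So $F$ has a minimizer, and $(u_N^*)$ has limit points. The two inequalities follow from \eqref{rate}, and they imply that the limit points are minimizers. The last assertion is \eqref{stab}.
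\end{proof}

\begin{remark}
If $L$ is Lipschitz on bounded sets, then $\varepsilon_N\le C\,\WW(\mu_N^0,\mu^0)$, exactly as for Lipschitz kernels. The proof also shows that \eqref{rate} holds for any other rule of selection among the solutions of \eqref{fin}, for instance the most expensive one.
\end{remark}

\section{The failure of the $\Gamma$-limit below the exponent one half}

The kernel in the next theorem has the structure (K2) with $d'=1$. Apart from the condition $\beta>1/2$, all the assumptions of Theorem \ref{thm:gamma} hold.

\begin{theorem}\label{thm:counter}
Let $d,m\ge1$, $0<\beta<1/2$, $T=1$ and $H=0$. There exist
\begin{itemize}
\item a bounded $\beta$-H\"older kernel $K$, depending only on $x_1$,
\item a probability measure $\mu^0$ with bounded, compactly supported density,
\item equi-compactly supported empirical measures $\mu_N^0$ with $\WW(\mu_N^0,\mu^0)\to0$,
\item a Lipschitz cost $L\ge0$,
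\end{itemize}
such that \eqref{fin} is uniquely solvable for all large $N$, but $\min F_N$ does not converge. Consequently $(F_N)$ has no $\Gamma$-limit.
\end{theorem}

We construct an infinite chain of amplifiers, which carries one sign from arbitrarily small scales to a fixed scale in finite time. The general picture goes back to Lorenz \cite{Lor}; for a recent non-uniqueness result for the Vlasov--Poisson system, with unbounded velocities, see \cite{HWX}. The exponent $1/2$ appears because a uniformly accelerated cloud, modulated at frequency $\lambda$, can sustain a field of size $\lambda^{-\beta-1/2}$. The gradient of this field is large when $\beta<1/2$.

\begin{proof}
It suffices to treat $d=1$. For larger $d$ we use the kernel $K(x_1)e_1$, and multiply the data by the uniform law on a cube in the other variables. The leaders are decoupled from the followers and play no role.

Fix an integer $p$ with $p(1/2-\beta)\ge7$, so that $p>14$. For each \emph{level} $j\ge j_0$ put
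\[
r_j=100^{-j},\qquad\lambda_j=r_j^{-p},\qquad\ell_j=\lambda_j^{-2},\qquad h_j=\lambda_j^{-10}.
\]
Constants may depend on $p$, but not on the level, and $o(\cdot)$ refers to $j\to\infty$. The first level $j_0$ is taken large enough for all the inequalities below. We omit the index $j$ when no confusion can arise.

\medskip\noindent\emph{Step 1: a linear amplifier.}
By Lemma \ref{lem:hill} there are $q^{\rm I},q^{\rm II}\in C_c^\infty(0,1)$ for which the time-one maps of $\ddot x=qx$ are $(x,v)\mapsto(x/2,2v)$ and $(x,v)\mapsto(v,-x)$, respectively. Choose an integer $n=n_j$ such that
\[
\tau=\frac r{n+1},\qquad G=2^n\tau\qquad\text{satisfy}\qquad\frac{\ell_j}{2h_{j+1}}\le G\le\frac{\ell_j}{h_{j+1}} .
\]
Then $G\asymp\lambda^8$ and $n\asymp j$, so $r^2\le\tau=o(r)$. Divide $[r,2r]$ into $n+1$ blocks of length $\tau$. Let $q=q_j$ equal a translate of $\tau^{-2}q^{\rm I}(\cdot/\tau)$ on each of the first $n$ blocks, a translate of $\tau^{-2}q^{\rm II}(\cdot/\tau)$ on the last block, and zero elsewhere. We have
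\begin{equation}\label{qder}
\|q^{(l)}\|_\infty\le C_l\,r^{-4-2l},\qquad l\ge0 .
\end{equation}
The blocks act on $(x,\tau v)$ by the two maps above. Hence the solution $X^{\rm lin}$ of $\ddot X=qX$ with initial datum $(x,v)$ satisfies
\begin{equation}\label{lin}
|X^{\rm lin}|\le C(|x|+G|v|)\ \text{ on }[0,1],\qquad X^{\rm lin}(t)=Gv-\frac{(t-2r)(x+rv)}G\ \text{ on }[2r,1].
\end{equation}

Let $\Gamma(t,s)$ be the position at time $t$ of the solution with state $(0,1)$ at time $s$. For $s\le r$ it is given by \eqref{lin} with $(x,v)=(-s,1)$. For $s\ge2r$ it equals $t-s$. If $s$ lies in the $i$-th block, then $(x,\tau v)=O(\tau)$ at the end of that block, and so $|\Gamma(t,s)|\le C(2^{n-i}\tau+1)$ for all $t\in[s,1]$. It follows that $\int_0^t|\Gamma(t,s)|\,ds\le CGr$ for all $t\le1$, and that for $t\in[2r,1]$
\begin{equation}\label{green}
\Gamma(t,s)=G+O(1/G)\ \text{ for }s\le r,\qquad\int_r^t|\Gamma(t,s)|\,ds\le C(G\tau+1)=o(Gr).
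\end{equation}

\medskip\noindent\emph{Step 2: the clouds and the kernel.}
Each level consists of three clouds of followers, $\mathsf C_j$, $\mathsf A_j$ and $\mathsf B_j$, numbered $i=3j$, $3j+1$ and $3j+2$. Positions in cloud $i$ are measured from its centre $c_i=4^{-i}+(i\bmod4)$. We shall see that the clouds of level $j$ stay within $3r_j$ of their centres. Let $\eta=10^{-3}$ and $\alpha=r^3$.
\begin{itemize}
\item $\mathsf C_j$ is Lebesgue measure on $[0,r]^2$.
\item $\mathsf A_j$ is the image of $\alpha\Psi(z,s)\,dz\,ds$, on $[0,r]\times[0,1]$, under the map $(z,s)\mapsto(z+\alpha s^2/2,-\alpha s)$. This map has Jacobian $\alpha$, so the density of $\mathsf A_j$ is given by $\Psi$. We choose $\Psi$ in Step 3, with $0\le\Psi\le2$.
\item $\mathsf B_j$ is Lebesgue measure on the set where
\[
|x|\le\ell_j,\quad\dist(x,h_{j+1}\Z)\le\eta h_{j+1},\quad|v|\le\eta h_{j+1},\quad\dist(G_jv,h_j\Z)\le\eta h_j .
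\]
Its mass is $M_j\asymp\ell_jh_{j+1}\asymp\lambda^{-12}$.
\end{itemize}
The measure $\mu^0$ is the sum of all the clouds and of a reservoir, which carries the remaining mass and is uniform on $[10,10.1]\times[0,0.1]$. Its density is bounded.

Choose a real combination $P(x)=\sum_{0<|\nu|\le20}P_\nu e^{2\pi i\nu x}$ of the functions $\sin(2\pi\nu x)$ with $P(x)=x+O(|x|^{40})$; this amounts to solving a Vandermonde system. Choose a smooth $1$-periodic $W$ with $|W|\le1$ such that, for $\sigma=\pm1$, we have $W(x)=\sigma$ whenever $\dist(x+\sigma/4,\Z)\le1/8$. Set
\[
a_j=\frac{h_j}{4G_jr_j}\asymp\frac{\lambda^{-18}}r .
\]
At level $j$ there are three \emph{links}, each with a source, a receiver and a profile $k$:
\[
\mathsf C_j\to\mathsf A_j:\ k=r;\qquad
\mathsf A_j\to\mathsf B_j:\ k=\lambda^{-\beta}P(\lambda x);\qquad
\mathsf B_{j+1}\to\mathsf B_j:\ k=\frac{a_j}{M_{j+1}}W\Big(\frac x{h_{j+1}}\Big).
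\]
Take $\chi\in C_c^\infty(-20,20)$ equal to $1$ on $[-10,10]$. A link of level $j$, with receiver $i$ and source $i'$, contributes the function $\chi(\cdot/r_j)\,k$ translated to the point $c_i-c_{i'}$. The kernel $K$ is the sum of these contributions.

For a link we have $1\le|i-i'|\le3$, so $c_i-c_{i'}$ is close to a nonzero integer of modulus at most $3$. Thus $K$ is supported in $\{1/2<|x|<4\}$. No cloud acts on itself, and the reservoir moves freely and acts on nothing. For any other ordered pair $(l,l')$ with $l\ne l'$,
\[
\big|(4^{-i}-4^{-i'})-(4^{-l}-4^{-l'})\big|\ge4^{-4}\,4^{-\min\{i,i',l,l'\}}.
\]
To see this, compare first the signs of the two brackets, then the smaller indices of the two pairs, and then the larger ones. Since $r_j=o(4^{-3j})$, the contributions of different links have disjoint supports. For the same reason, while the clouds stay within the stated distances of their centres, the only interactions are those along the links, with $\chi=1$.

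Finally, $a_j/M_{j+1}\le C\lambda^{-6}/r\le Ch_{j+1}^{1/2}$. All the contributions are therefore bounded in $C^\beta$, and $K\in C^\beta$.

\medskip\noindent\emph{Step 3: the field created by $\mathsf A_j$.}
The cloud $\mathsf C_j$ moves freely, stays in $[0,2r]$ and has mass $r^2$. It gives $\mathsf A_j$ the constant acceleration $\alpha$. So the particle of $\mathsf A_j$ with label $(z,s)$ is at $z+\alpha(t-s)^2/2\in[0,2r]$ at time $t$. With $\kappa_\nu=\nu\lambda\alpha$ and the principal square root, define
\[
\Psi(z,s)=1+\sum_{0<|\nu|\le20}g_\nu(s)e^{2\pi i\nu\lambda z},\qquad
g_\nu=\frac{(i\kappa_\nu)^{1/2}}{\alpha r\lambda^{1-\beta}}\sum_{l=0}^{39}\frac1{l!}\Big(\frac{i\,\partial_s^2}{4\pi\kappa_\nu}\Big)^lq .
\]
Then $g_{-\nu}=\overline{g_\nu}$, so $\Psi$ is real. By \eqref{qder} and the inequality $\lambda r^7\ge\lambda^{1/2}$,
\[
|g_\nu|\le C\lambda^{\beta-1/2}r^{-13/2}\le Cr^{1/2}.
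\]
This is where we need $\beta<1/2$, and it gives $0\le\Psi\le2$.

Since $\lambda r$ is an integer, integration in $z$ shows that the force exerted by $\mathsf A_j$ on a particle of $\mathsf B_j$ at position $x$ is
\[
\alpha r\lambda^{-\beta}\sum_\nu P_\nu e^{2\pi i\nu\lambda x}\int g_\nu(s)e^{-i\pi\kappa_\nu(t-s)^2}ds .
\]
Convolution with $e^{-i\pi\kappa t^2}$ is the Fourier multiplier $(i\kappa)^{-1/2}e^{iy}$, where $y=\xi^2/(4\pi\kappa)$. The sum over $l$ in the definition of $g_\nu$ has as its symbol the Taylor polynomial of $e^{-iy}$, whose remainder is at most $|y|^{40}$. Hence
\[
\Big|\alpha r\lambda^{1-\beta}\int g_\nu(s)e^{-i\pi\kappa_\nu(t-s)^2}ds-q(t)\Big|\le C(\lambda\alpha)^{-40}\|q\|_{H^{81}}\le C(\lambda r^7)^{-40}r^{-6}\le C\lambda^{-19}.
\]
The force is therefore $\lambda^{-1}q(t)P(\lambda x)+O(\lambda^{-20})$. For $|x|\le\lambda^{-3/2}$ it equals
\begin{equation}\label{force}
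q(t)x+O(\lambda^{-20})=q(t)x+o(a_j).
\end{equation}

\medskip\noindent\emph{Step 4: transmission of a sign.}
For $J\ge j_0$ and $\sigma=\pm1$, define $\mu^{J,\sigma}$ from $\mu^0$ as follows. Move the mass of all the clouds of level greater than $J$ to the reservoir, and add $\sigma h_J/(4G_J)$ to the velocities in $\mathsf B_J$. Then $\mu^{J,\sigma}\to\mu^0$ in $\WW$ as $J\to\infty$, for both signs.

We determine the motion of $\mathsf B_J,\mathsf B_{J-1},\dots,\mathsf B_{j_0}$ in turn. Let $X$ be the trajectory of a particle of $\mathsf B_j$, and let $X^{\rm lin}$ be as in \eqref{lin}, with the initial datum taken before the shift. We claim that
\begin{equation}\label{claim}
|X-X^{\rm lin}|\le Ch_j\ \text{ on }[0,1],\qquad
\Big|X-X^{\rm lin}-\frac{\sigma h_j}4\Big|\le\frac{h_j}{20}\ \text{ on }[2r_j,1].
\end{equation}

As long as $|X|\le\lambda^{-3/2}$, formula \eqref{force} gives
\[
\ddot X=qX+e(t)+o(a_j),
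\]
where $e$ is the force due to $\mathsf B_{j+1}$. We have $|e|\le a_j$, and $e=0$ if $j=J$. By Duhamel's formula, $|X-X^{\rm lin}|\le CGra_j+Ch_j\le Ch_j$; the second term accounts for the shift when $j=J$. As $|X^{\rm lin}|\le C\lambda^{-2}$ by \eqref{lin}, the bound $|X|\le\lambda^{-3/2}$ persists on $[0,1]$. This proves the first claim, and confirms that $\mathsf B_j$ stays near its centre.

For $j=J$ the second claim follows from \eqref{lin}: the shift contributes $\sigma h_J/4+o(h_J)$ and the force contributes $o(h_J)$. Let now $j<J$, and suppose the claim holds at level $j+1$. On $[0,r_j]$ we have $q_j=0$ and $a_j=o(h_{j+1})$, so
\[
\dist(X,h_{j+1}\Z)\le2\eta h_{j+1}.
\]
For a particle $\bar X$ of $\mathsf B_{j+1}$ and $t\ge2r_{j+1}=r_j/50$, formula \eqref{lin} gives
\[
\dist(\bar X^{\rm lin},h_{j+1}\Z)\le\eta h_{j+1}+4h_{j+2}\le2\eta h_{j+1}.
\]
By \eqref{claim} at level $j+1$, for $t\in[r_j/50,r_j]$ the number $(X-\bar X)/h_{j+1}$ lies within $4\eta+1/20<1/8$ of $-\sigma/4+\Z$. Hence $e=\sigma a_j$ on that interval. Duhamel's formula and \eqref{green} now give, for $t\ge2r_j$,
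\[
|X(t)-X^{\rm lin}(t)-\sigma Gra_j|\le\Big(\frac2{50}+o(1)\Big)Gra_j .
\]
Since $Gra_j=h_j/4$, this proves \eqref{claim}.

\medskip\noindent\emph{Step 5: conclusion.}
Choose a Lipschitz function $\phi$, with $|\phi|\le1$, which equals the position relative to the centre near $\mathsf B_{j_0}$, and vanishes near the other clouds and the reservoir. Put $L(y,w,\mu)=1+\int\phi(x)\,d\mu$. The cloud $\mathsf B_{j_0}$ is symmetric under $(x,v)\mapsto(-x,-v)$, so $X^{\rm lin}$ has mean zero. By \eqref{claim}, the solution starting from $\mu^{J,\sigma}$ satisfies
\begin{equation}\label{gap}
\sigma\Big(\int_0^1L\,dt-1\Big)\ge M_{j_0}h_{j_0}\Big(\frac{1-2r_{j_0}}5-Cr_{j_0}\Big)=:2\delta>0,
\end{equation}
with $\delta$ independent of $J$.

Fix $J$ and $\sigma$. On a neighbourhood of all the relative positions occurring in this solution, $K$ coincides with the smooth kernel $K^J$ formed by the links between clouds of level at most $J$. Approximate $\mu^{J,\sigma}$ in $\WW$ by $N$-point empirical measures with atoms in its support. By Theorem \ref{thm:mf} for Lipschitz kernels, the particle solutions for $K^J$ converge to the solution above, and so their force fields converge uniformly. Each particle thus stays uniformly close to the trajectory of the limit field issued from the same point. For large $N$, the particle solution therefore remains in a region where $K=K^J$. It is then the unique solution for $K$, and it satisfies \eqref{gap} with $\delta$ in place of $2\delta$.

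Take $\sigma=(-1)^J$. Choose an increasing sequence $N_J$ such that, for $N\ge N_J$, these properties hold and the approximation is within $1/J$ of $\mu^{J,\sigma}$. Use this approximation as $\mu_N^0$ for $N_J\le N<N_{J+1}$. Then $\mu_N^0\to\mu^0$, and
\[
F_N(u)=\gamma_N+\frac1m\int_0^1\sum_{k=1}^m|u_k|\,dt,
\]
where $\gamma_N$ does not depend on $u$. We have $\gamma_N\ge1+\delta$ for infinitely many $N$, and $\gamma_N\le1-\delta$ for infinitely many $N$. So $\min F_N$ does not converge. On a compact space $\Gamma$-convergence implies convergence of the minima, and the proof is complete.
\end{proof}

\begin{remark}
By Lemma \ref{lem:comp}, the two subsequences yield two different solutions of \eqref{inf} with the same bounded initial density. The uniqueness statement of Theorem \ref{thm:mf} therefore also fails for $\beta<1/2$.
\end{remark}

\section{Appendix}

\begin{lemma}\label{lem:spec}
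Assume (K), and let $g$ be an entry of the truncated kernels of Section 3. Then \eqref{spec} holds for all $\lambda\ge2$.
\end{lemma}

\begin{proof}
A compactly supported function $f\in C^\beta$ satisfies $\|f(\cdot+h)-f\|_{L^q}\le C|h|^\beta$ for $q=2$ and $q=\infty$. This gives the first bound in \eqref{spec}, and also $\int_{|\xi|\ge\lambda}|\hat f|^2\le C\lambda^{-2\beta}$. We apply the latter to $f=x^\gamma g$ for $|\gamma|\le d$, and use the Sobolev embedding on unit balls. We obtain
\begin{equation}\label{sample}
\sum_i|\hat g(\xi_i)|^2\le C\lambda^{-2\beta}
\end{equation}
for every family of points with $|\xi_i|\ge\lambda/4$ whose unit balls have bounded overlap.

Consider (K2) with $d'=d$. There are at most $C(\lambda/\ell)^d$ cubes in $\mathcal Q_\lambda$, and their side is at least $1$. We apply \eqref{sample} to a maximum point of $|\hat g|$ in each set $Q\cap S_\lambda$. By Cauchy--Schwarz, the sum in \eqref{spec} is at most
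\[
C(\lambda/\ell)^{d/2}\lambda^{-\beta}=C\lambda^{(1-\beta_*)d/2-\beta}\le C\lambda^{\beta_*-\beta},
\]
because $\beta_*\ge d/(d+2)$.

If $d'<d$, then $\hat g(\xi)=\hat f(\xi')\hat\chi(\xi'')$, where $f\in C^\beta(\R^{d'})$ has compact support and $\hat\chi$ is a Schwartz function. On $S_\lambda$ either $|\xi'|\ge\lambda/4$ or $|\xi''|\ge\lambda/4$. In the first region we use the previous argument in dimension $d'$, and the summability of the suprema of $|\hat\chi|$ over the cubes. The second region contributes $O(\lambda^{-1})$.

Consider (K1). We may assume $d\ge2$, since the case $d=1$ is covered by (K2). We have $K_0(Ox)=OK_0(x)$ and $K_1(Ox)=OK_1(x)O^{T}$, so the Euclidean norms of $\hat K_0$ and $\hat K_1$ are radial functions. A sphere contained in $S_\lambda$ carries at least $c\lambda^{d-1}$ points at mutual distance at least $1$. Applying \eqref{sample} to these points, for all the entries, gives
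\[
|\hat g|\le C\lambda^{-(d-1)/2-\beta}\quad\text{on }S_\lambda .
\]
There are at most $C\lambda^{d/2}$ cubes of side $\lambda^{1/2}$ in $\mathcal Q_\lambda$. The sum in \eqref{spec} is thus at most $C\lambda^{1/2-\beta}$.
\end{proof}

The last lemma rests on the classical amplitude-phase substitution of Ermakov and Pinney \cite{Pin}.

\begin{lemma}\label{lem:hill}
For every $A\in SL(2,\R)$ there is a real $q\in C_c^\infty(0,1)$ such that $A$ is the time-one map $(x,\dot x)(0)\mapsto(x,\dot x)(1)$ of the equation $\ddot x=qx$.
\end{lemma}

\begin{proof}
Let $z_0(t)=1+it$ and $z_1(t)=A_{11}+iA_{12}+(A_{21}+iA_{22})(t-1)$. Both functions satisfy $\operatorname{Im}(\bar z\dot z)=1$, that is, $\frac d{dt}\arg z=|z|^{-2}$. Choose a smooth $\varrho>0$ on $[0,1]$, equal to $|z_0|$ near $0$ and to $|z_1|$ near $1$. By lowering $\varrho$ in the middle of the interval, we can arrange that $\int_0^1\varrho^{-2}=\arg z_1(1)$ modulo $2\pi$. The function
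\[
z(t)=\varrho(t)\exp\Big(i\int_0^t\varrho^{-2}\Big)
\]
solves $\ddot z=qz$ with $q=\ddot\varrho/\varrho-\varrho^{-4}$. It equals $z_0$ near $0$ and $z_1$ near $1$, so $q$ vanishes there. Its real and imaginary parts are the two fundamental solutions, and their states at time $1$ are the columns of $A$.
\end{proof}

\end{document}
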